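# Large-System Capacity of FDD Massive MIMO with Compressed CSI: A Gaussian-Mixture Equivalence for General Fading Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel state information (CSI) codecs are judged by their distortion, but their purpose is downlink throughput. We determine how the two are related when the number of antennas grows and the number of users grows at most proportionally. The transmit power, the number of subcarriers and the coherence length are fixed. Fading is independent across users and blocks, each block is compressed separately, and the receivers have perfect CSI. Let $N$ be the CSI dimension. For every fading law obeying a fourth-moment bound, every codec can be extended by $o(N)$ nats so that its capacity region, over all transmission schemes, is given to within $o(N)$ by a log-determinant formula. The formula involves only a Gaussian mixture fitted to the channel and the error covariance of the codec in each component. For Gaussian-mixture fading with bounded eigenvalues and subexponentially many states, we also optimize over all fixed-length codecs. State-adaptive transform coding with dirty-paper coding attains the optimal region to within $o(N)$. For narrowband channels with one state, reverse waterfilling becomes sum-rate optimal as the load grows. With several states, minimizing the mean-squared error can lose an arbitrarily large factor in sum capacity.

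## I. Introduction

A base station (BS) operating in frequency-division duplex (FDD) learns its downlink channels from reports sent by each user equipment (UE). Park, Park, Park and Lee [1] treat these reports as a source coding problem. They model wideband CSI as a Gaussian mixture, bound its rate–distortion function under mean-squared error (MSE), and approach that function by Gaussian-mixture transform coding (GMTC).

Distortion is a proxy for what the BS can do with the reports, and it is not clear that the proxy is sound. The error of a general codec is not Gaussian, and the receiver knows it. The interference that leaks through this error consists of codewords. A joint design of the codec and the downlink code might therefore make the leakage partly decodable, and no distortion measure would record the gain.

This raises two questions. (i) Which properties of a codec determine the downlink capacity when the BS may use any transmission scheme? (ii) Which codec maximizes that capacity for Gaussian-mixture CSI? We answer both in the large-array limit, with fixed power and a fixed number of channel uses per block.

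### A. Related Work

The rate–distortion theory of Gaussian mixtures is developed in [1]–[3], without reference to downlink capacity. With perfect transmitter CSI, dirty-paper coding (DPC) achieves the capacity region [4], which has a dual uplink description [5], [6]. With imperfect CSI, particular schemes have been analyzed: zero-forcing with random codebooks [7], linear precoding in large correlated systems [8], and zero-forcing DPC in large Rayleigh systems [9]. The last is the closest earlier work, and it gives an achievable rate only. The converses in [10], [11] cover all transmission schemes, but they concern the high-power slope for a fixed array and a prescribed CSI error model.

Several tools are borrowed. Treating estimation error as noise is standard for lower bounds [12]. The Gaussianity of typical projections goes back to [13]; see also [14]. Suppressing correlations by a weak Gaussian observation comes from [15], [16], and our partition arguments are energy increments in the style of [17]. We also use Wasserstein continuity of entropy [18], Lindeberg replacement [19], and channel enhancement with Fisher information [4], [20].

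### B. Contributions

All results are for the model of Sections II and III.

- **A converse for all codecs and transmission schemes:** Once a short supplement is added to each report, treating the leakage as noise is optimal to first order in $N$, over the entire capacity region (Theorem 1). The fading law needs only a fourth-moment bound.
- **Gaussian-mixture equivalence:** The supplemented system has, to the same order, the capacity region given by a Gaussian mixture with at most $N^{\log N}$ components and matching means, covariances and error covariances (Theorem 2). This covers continuous geometries, non-Gaussian path gains and neural codecs.
- **Capacity optimality of transform coding:** For mixtures with bounded eigenvalues and $e^{o(N)}$ states, we find the capacity region optimized over all fixed-length codecs, to within $o(N)$ (Theorem 3).
- **The limits of the MSE criterion:** For narrowband channels, we obtain the one-state sum capacity under heavy load (Corollary 1). We also give a $K$-state mixture on which every MSE-optimal codec loses a factor of about $K/2$ at high power and load (Corollary 2).

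## II. Channel and CSI Model

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_1$ for the Frobenius and trace norms. Entropy is $H$, differential entropy is $\mathsf h$, and $\mathcal W$ is the quadratic Wasserstein distance. Test matrices $X$ are symmetric.

### A. Block-Fading Downlink

A BS with $N_t$ antennas serves $U$ users on $N_c$ subcarriers, and $N=N_tN_c$. The channel is constant over a block of $T$ symbols. In real coordinates, with channels and outputs scaled by $\sqrt2$, user $k$ receives in block $t$

$$y_{k,t}=\mathbf H(h_{k,t})x_t+z_{k,t},\qquad z_{k,t}\sim\mathcal N(0,I_d).\tag{1}$$

Here $d=2N_cT$, $h_{k,t}\in\mathbb R^{2N}$, and $x_t\in\mathbb R^{N'}$ with $N'\le dN$. Row $i$ of $\mathbf H(h)$ is $h^{\mathsf T}L_i$, where $\|L_i\|\le1$. Before Section VI we use only these properties.

For a centered vector $e$ with covariance $D$, define the bilinear maps

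$$\Psi(q,D)=\mathbb E\,\mathbf H(e)^{\mathsf T}q\,\mathbf H(e),\qquad \Phi(D,Q)=\mathbb E\,\mathbf H(e)Q\,\mathbf H(e)^{\mathsf T}.$$

Then $\operatorname{tr}\Psi(q,D)Q=\operatorname{tr}q\,\Phi(D,Q)$. Each of the three norms of $\Psi(q,D)$ is at most $d\|q\|_1$ times the same norm of $D$.

### B. Fading Laws

The vectors $h_{k,t}$ are independent, and their laws may depend on $k$ but not on $t$. We assume

$$U\le\alpha N,\qquad \mathbb E\|h_{k,t}\|^4\le\Lambda N^2.\tag{2}$$

The multipath model of [1] satisfies the moment bound for any number of paths and any geometry distribution, provided the total path power is bounded. For question (ii) we specialize to

$$h_{k,t}\sim\sum_{c=1}^K\pi_{k,c}\,\mathcal N(0,R_c),\qquad\|R_c\|\le\Lambda,\qquad\log K=o(N),\tag{3}$$

which implies the moment bound with a different constant.

Throughout, $N\to\infty$ with $d,\alpha,\Lambda$ and the block power $P>0$ fixed. Constants in $O(\cdot)$ depend only on these unless stated otherwise. Terms $o(\cdot)$ may also depend on fixed auxiliary parameters, but they are uniform in the fading laws, codecs, codes and rate weights.

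### C. Two Regularity Properties of CSI

A *report* $\omega$ is a random variable generated from $h$, possibly with private randomness. It *extends* a report $W$ if it determines $W$. Its *profile* is the pair

$$a=\mathbb E[h\mid\omega],\qquad D=\operatorname{Cov}(h\mid\omega).$$

For $\ell\ge1$, a countable report is *$\ell$-regular* if, for each of its values and every $X$, the error $e=h-a$ satisfies

$$\|D\|\le2\ell,\qquad\mathbb E\big[\,|e^{\mathsf T}Xe-\operatorname{tr}XD|\;\big|\;\omega\big]\le9\ell^{3/2}\|X\|_F.\tag{4}$$

**Lemma 1 (Regular extension).** *Every finite report $W$ has an $\ell$-regular extension $\omega$ with $H(\omega\mid W)\le6\,\mathbb E\|h\|^2/\ell$.*

*Proof.* Let $\psi(D)=\operatorname{tr}D+\log\det(I+D)$. This function is concave and increasing, and $0\le\psi(D)\le2\operatorname{tr}D$. Start from the cells of $W$. Whenever a cell has a subdivision of entropy at most 3 that lowers the conditional mean of $\psi$ by more than $\ell$, subdivide it. The expected number of subdivisions is at most $2\mathbb E\|h\|^2/\ell$. Hence the process stops almost surely and the entropy bound holds. It remains to check (4) on a final cell.

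Let $u$ be a top unit eigenvector of $D$, with eigenvalue $\sigma^2>0$, and let $j$ be the integer nearest to $u^{\mathsf T}e/\sigma$. Since $\mathbb E|j|\le3/2$, comparison with the distribution $2^{-|j|}/3$ gives $H(j)<3$. Revealing $j$ lowers the mean trace by at least $3\sigma^2/4$. Thus $\sigma^2\le2\ell$.

Next split the cell into equal halves at a median of $e^{\mathsf T}Xe$, breaking ties at random. The second moments of $e$ on the halves are $D\pm Y$ for some $Y$, and they dominate the covariances. With $\tilde Y=(I+D)^{-1/2}Y(I+D)^{-1/2}$, the mean of $\psi$ falls by at least
$$-\tfrac12\log\det(I-\tilde Y^2)\ge\tfrac12\|\tilde Y\|_F^2 .$$
So $\|Y\|_F\le(1+2\ell)\sqrt{2\ell}$. The mean absolute deviation of $e^{\mathsf T}Xe$ from its median equals $\operatorname{tr}XY$, and the deviation from its mean is at most twice that. ∎

**Lemma 2 (Short labels).** *Let $\omega$ have profile $(a,D)$. Put $\tilde a=(a,\sqrt N)$ and $Z=\operatorname{diag}(D,\tilde a\tilde a^{\mathsf T})$. Any finite-valued function $J_0$ of $\omega$ can be extended by at most $\log^2N$ bits to a function $J$ of $\omega$ such that*

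$$\mathbb E\sup_{\|X\|\le1}\mathbb E\big[\,|\operatorname{tr}X(Z-\mathbb E[Z\mid J])|\;\big|\;J\big]=O\big(N/\sqrt{\log N}\big).\tag{5}$$

*Proof.* Given $J_i$, let $Z_i=\mathbb E[Z\mid J_i]$ and let $X_i$ attain the supremum. Form $J_{i+1}$ by appending the sign of $\operatorname{tr}X_i(Z-Z_i)$. The left side of (5) for $J_i$ is then at most $\mathbb E\|Z_{i+1}-Z_i\|_1$.

For $1<p\le2$, the Schatten norm satisfies [21]
$$\tfrac12\big(\|Y+Y'\|_p^2+\|Y-Y'\|_p^2\big)\ge\|Y\|_p^2+(p-1)\|Y'\|_p^2 .$$
This strong convexity and the martingale property give
$$(p-1)\sum_i\mathbb E\|Z_{i+1}-Z_i\|_p^2\le\mathbb E\|Z\|_1^2=O(N^2).$$
Take $p=1+1/\log N$, so that $\|\cdot\|_1=O(\|\cdot\|_p)$. Then some $i\le\log^2N$ satisfies (5). ∎

## III. Downlink Capacity Problem

### A. Codecs and Downlink Codes

A *codec* maps $h_{k,t}$, possibly at random, to a finite report $W_{k,t}$. The BS has independent uniform messages $M_1,\dots,M_U$. It sends an arbitrary function $x^n$ of the messages and all reports, subject to $\sum_t\mathbb E\|x_t\|^2\le nP$. Receiver $k$ decodes $M_k$ from its own outputs, all channels and all reports. Rates $r_k$, in nats per block, are achievable if the error probability can be made to vanish as $n\to\infty$.

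For weights $\beta\in[0,1]^U$, let $C_\beta(W)$ be the supremum of achievable $\sum_k\beta_kr_k$ with fixed codecs. Let $C_\beta^\star$ be the supremum when the codecs are also optimized and may vary with $t$, subject to $W_{k,t}$ taking at most $e^{B_k}$ values. These support functions determine the capacity regions. A uniform error of $o(N)$ in them is an error of $o(N)$ summed over all users' rates. Both are concave in $P$ by time sharing. We number the users so that $\beta_1\ge\dots\ge\beta_U$.

### B. The Log-Determinant Functional

From now on a profile is any random pair $(a,D)$ with $D\succeq0$ such that $\zeta=(\|a\|^2+\operatorname{tr}D)/N$ has $\mathbb E\zeta^2=O(1)$. For independent profiles $(a_k,D_k)$ and $d\times d$ matrices $q_k\succeq0$, define

$$A_s=I+\sum_k\Psi(q_k,D_k)+\sum_{k:\,\beta_k>s}\mathbf H(a_k)^{\mathsf T}q_k\mathbf H(a_k),\qquad 0\le s\le1,$$

$$f_\beta(q;a,D)=\frac12\int_0^1\log\det A_s\,ds-\frac12\log\det A_1.\tag{6}$$

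This is the weighted sum rate of an uplink that treats CSI errors as noise. With $\operatorname{tr}q=\sum_k\operatorname{tr}q_k$, set

$$V_\nu(a,D)=\mathbb E\max_q\Big\{f_\beta(q;a,D)-\frac\nu2\operatorname{tr}q\Big\},\qquad F_\beta(a,D)=\inf_{\nu>0}\Big\{\frac{\nu P}2+V_\nu(a,D)\Big\}.\tag{7}$$

We use two elementary facts.

**(F1)** A maximizer has $\operatorname{tr}q_k\le d/\nu$, and $q_k=0$ if $a_k=0$. Indeed, since $A_s\succeq A_1$, the derivative of $f_\beta$ under scaling of $q_k$ is at most $d/2$, and it is nonpositive if $a_k=0$.

**(F2)** Restricting the infimum to $\nu\ge\delta N$ changes it by at most $\delta PN/2$, because $V_\nu$ is nonincreasing in $\nu$.

### C. Dependence on Quadratic Forms Only

For two coupled profiles, define

$$\operatorname{dist}=\frac1N\Big(\mathbb E\|D\|+\mathbb E\|D'\|+\sup_{\|X\|\le1}\mathbb E\big[|\operatorname{tr}X(D-D')|+|a^{\mathsf T}Xa-a'^{\mathsf T}Xa'|\big]\Big).$$

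**Lemma 3 (Replacement).** *For all $\delta,\varepsilon>0$ there is $\kappa>0$, independent of $N$, with the following property. If two families of profiles can be coupled user by user with $\operatorname{dist}\le\kappa$, then their values of $V_\nu$ differ by at most $\varepsilon N$ for all $\beta$ and all $\nu\ge\delta N$.*

*Proof.* Constants here may depend on $\delta$. By (F1), $\nu q_k$ lies in a fixed compact set. The objective in (7) is $O(1+\zeta_k)$-Lipschitz in $\nu q_k$. At a cost of $\varepsilon N/8$ we may therefore restrict each $\nu q_k$ to a fixed finite net, leaving $e^{O(N)}$ choices of $q$. At a further cost of $\varepsilon N/8$, replace the maximum by $b^{-1}\log\sum_q\exp(b\,\cdot)$ for a large constant $b$.

Exchange the profiles one user at a time. Let $A_s^0$ be $A_s$ without user $k$. Inserting that user with profile $(a,D)$ changes $f_\beta$ by an amount $\iota(q)=O(\zeta)$. Expanding in $\Psi(q_k,D)$, whose norm is $O(\|D\|/N)$, gives

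$$\begin{aligned}\iota(q)={}&\frac12\int_0^1\operatorname{tr}\big[\big((A^0_s)^{-1}-(A^0_1)^{-1}\big)\Psi(q_k,D)\big]ds\\&+\frac12\int_0^{\beta_k}\log\det\big(I+q_k^{1/2}\mathbf H(a)(A^0_s)^{-1}\mathbf H(a)^{\mathsf T}q_k^{1/2}\big)ds+O(\zeta\|D\|/N).\end{aligned}$$

The first integrand has the form $\operatorname{tr}XD/N$. The second is a Lipschitz function of $d^2$ quantities $a^{\mathsf T}Xa/N$. In each case $\|X\|=O(1)$ and $X$ is independent of user $k$'s variables.

The exchange alters the smoothed maximum by $b^{-1}\log(\langle e^{b\iota}\rangle/\langle e^{b\iota'}\rangle)$, where $\langle\cdot\rangle$ averages over $q$ with weights that are also independent of user $k$. If $\zeta,\zeta'\le\zeta_0$, this is at most $e^{O(b\zeta_0)}\langle|\iota-\iota'|\rangle$ in absolute value. It is always $O(\zeta+\zeta')$. Its mean absolute value is therefore at most $e^{O(b\zeta_0)}\kappa+O(1/\zeta_0)$. Choose $\zeta_0$ large, then $\kappa$ small, and sum over the users. ∎

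## IV. Transform Coding with Dirty-Paper Transmission

### A. Transmission for a Given Codec

**Proposition 1.** *For any reports $\omega$ and any $\nu>0$, some scheme with power $P'$ achieves a weighted sum rate of at least $V_\nu(a,D)+\nu P'/2$. Consequently $C_\beta(\omega)\ge F_\beta(a,D)$.*

*Proof.* We adapt the duality of [5]. Condition on the reports and take a maximizer $q$. Decompose the $q_k$ spectrally into streams $p_ju_ju_j^{\mathsf T}$ with $p_j>0$, listed in the order of their users $k(j)$. Put $b_j=\mathbf H(a_{k(j)})^{\mathsf T}u_j$, which is nonzero by maximality. Define

$$E_j=A_1+\sum_{l<j}p_lb_lb_l^{\mathsf T},\qquad\gamma_j=p_jb_j^{\mathsf T}E_j^{-1}b_j,\qquad v_j=\frac{E_j^{-1}b_j}{\|E_j^{-1}b_j\|}.$$

Then $f_\beta=\frac12\sum_j\beta_{k(j)}\log(1+\gamma_j)$. Let $\Theta$ be diagonal with entries $(b_j^{\mathsf T}v_j)^2/\gamma_j$, and let

$$\Gamma_{jl}=v_j^{\mathsf T}\Psi(u_lu_l^{\mathsf T},D_{k(l)})v_j+\mathbf 1\{l<j\}(b_l^{\mathsf T}v_j)^2\ge0 .$$

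By construction $(\Theta-\Gamma)p=\mathbf 1$. Since $p>0$, the spectral radius of $\Theta^{-1}\Gamma$ is below one. Hence $p'=(\Theta-\Gamma^{\mathsf T})^{-1}\mathbf 1$ is positive, and $\sum p_j'=\sum p_j=\operatorname{tr}q$.

Send $x=\sum_j\sqrt{p'_j}\,v_js_j$ with independent standard Gaussian $s_j$. The observation $o_l=u_l^{\mathsf T}y_{k(l)}$ is a sum of three terms:

- the signal $S_l=\sqrt{p_l'}\,b_l^{\mathsf T}v_ls_l$;
- the earlier streams $S_l^0=\sum_{j<l}\sqrt{p_j'}\,b_l^{\mathsf T}v_js_j$;
- a remainder uncorrelated with $s_1,\dots,s_l$, of variance $1+(\Gamma^{\mathsf T}p')_l=\mathbb ES_l^2/\gamma_l$.

Use Costa's auxiliaries $\xi_l=S_l+\frac{\gamma_l}{1+\gamma_l}S_l^0$. Successive Gelfand–Pinsker coding [22, Chs. 7–9], with the reports as a state known to all terminals, gives stream $l$ the average of $\mathsf h(\xi_l\mid\xi^{l-1})-\mathsf h(\xi_l\mid o_l)$. Bounding the last entropy through the variance of $\xi_l-\frac{\gamma_l}{1+\gamma_l}o_l$ shows that this difference is at least $\frac12\log(1+\gamma_l)$. This proves the first claim with $P'=\mathbb E\operatorname{tr}q$. The second follows because $C_\beta$ is concave and nondecreasing in $P$. ∎

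### B. The GMTC Codec

Assume (3) and write $h=R_c^{1/2}w$, where $w\sim\mathcal N(0,I_{2N})$ is independent of the state $c$. Call matrices $D_{k,c}$ *admissible* if

$$D_{k,c}=R_c^{1/2}\Delta_{k,c}R_c^{1/2},\qquad0\prec\Delta_{k,c}\preceq I,\qquad-\tfrac12\log\det\Delta_{k,c}\le B_k.\tag{8}$$

Their *Gaussian profile* is $(g_k,D_{k,c_k})$, where $g_k\sim\mathcal N(0,R_{c_k}-D_{k,c_k})$ given the state $c_k$. Reverse waterfilling as in [1] takes $D_{k,c}$ diagonal in the eigenbasis of $R_c$. We allow any admissible choice.

Fix a margin $\eta\in(0,1)$. A user with $B_k<\eta N$ stays silent. Every other user replaces $\Delta$ by $\Delta^\eta=\Delta+\eta(I-\Delta)$ and proceeds as follows.

*1) State inference.* Sample $(c,w)$ from its posterior given $h$, as [3] does for the state.

*2) Transform.* Express $w$ in the eigenbasis of $\Delta^\eta$. Scalar Gaussian test channels in this basis define $\hat w$, with $w-\hat w\sim\mathcal N(0,\Delta^\eta)$ independent of $\hat w$.

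*3) Quantization.* Select $\hat w$ from a random codebook by the Poisson functional representation [23], [24]. The selected word has exactly the required conditional law. Its index $\Upsilon$ satisfies $\mathbb E[\Upsilon\mid c,w,\hat w]\le1+e^{i(w;\hat w|c)}$, where $i$ is the information density.

*4) Feedback.* Send $(c,\Upsilon)$ if $\Upsilon\le e^{B_k}/K-1$. Otherwise send $c$ and a failure symbol.

**Proposition 2.** *For all $\delta,\varepsilon>0$ and large $N$, for every admissible family and every $\nu\ge\delta N$, GMTC with DPC achieves a weighted sum rate of at least $V_\nu(g,D)+\nu P'/2-\varepsilon N$ at some power $P'$.*

*Proof.* By concavity of $\log\det$, the information density has mean at most $(1-\eta)B_k\le B_k-\eta^2N$ given $c$. Its variance is at most $2N$. So the failure event $\mathcal E$ has probability $o(1)$.

Let $\omega$ consist of $c$ and either $\hat w$ or the failure symbol, without the codebook. Write $g^\eta=R_c^{1/2}\hat w$, $e=h-g^\eta$ and $D^\eta=R_c^{1/2}\Delta^\eta R_c^{1/2}$. If $\mathbb E[Y\mid c,\hat w]=0$, then $\mathbb E[Y\mathbf 1_{\mathcal E^c}\mid c,\hat w]=-\mathbb E[Y\mathbf 1_{\mathcal E}\mid c,\hat w]$. In any norm, therefore,
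$$\mathbb E\big\|\mathbb E[Y\mid\omega]\big\|\le2\,\mathbb E\|Y\|\mathbf 1_{\mathcal E}.$$
Apply this to $Y=e$ and $Y=ee^{\mathsf T}-D^\eta$. Together with the fourth-moment bound, it shows that the profile $(a,D^\omega)$ of $\omega$ satisfies $\mathbb E\|a-g^\eta\|^2=o(N)$ and $\mathbb E\|D^\omega-D^\eta\|_1=o(N)$.

A silent user may be assigned the profile $(0,R_c)$, that is, $\Delta^\eta=I$. By (F1) the scheme never uses its state. For every user $\|\Delta^\eta-\Delta\|_1\le2\eta N$, where for silent users we use $\operatorname{tr}(I-\Delta)\le-\log\det\Delta$. Given $c$, the Gaussian quadratic forms fluctuate by $O(\sqrt N)$. Hence $\operatorname{dist}=O(\eta)+o(1)$ between the actual and Gaussian profiles. For small $\eta$, Lemma 3 and Proposition 1 give the claim with codebooks drawn independently in each block. By Markov's inequality, some realization of the codebooks has vanishing error probability and arbitrarily small excess power. ∎

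## V. Capacity Bounds

We first bound a downlink in which the leakage is independent Gaussian noise. We then reduce every downlink to this one, using a genie whose information is negligible.

### A. The Gaussian-Noise Benchmark

**Lemma 4.** *Let $x^n$ be a function of finite, possibly dependent messages, with $\operatorname{Cov}(x_t)=Q_t$. Let $(a_{k,t},D_{k,t})$ be deterministic. Let $\tilde y_{k,t}$ be $\mathbf H(a_{k,t})x_t$ plus independent Gaussian noise of covariance $S_{k,t}=I+\Phi(D_{k,t},Q_t)$. Then for every $\nu>0$,*

$$\sum_k\beta_kI(M_k;\tilde y_k^n\mid M^{k-1})\le\sum_t\max_q\Big\{f_\beta(q;a_t,D_t)+\frac\nu2(\operatorname{tr}Q_t-\operatorname{tr}q)\Big\}.\tag{9}$$

*Proof.* Fix $t$ and suppress it. As functions of $q$, define

$$\Sigma_s=\frac1\nu\int_0^sA_u^{-1}du,\qquad\Gamma_k=S_k-\mathbf H(a_k)\Sigma_{\beta_k}\mathbf H(a_k)^{\mathsf T}.$$

A continuous map $\Gamma$ on a compact convex set has a point $q$ with $\langle\Gamma(q),q'-q\rangle\ge0$ for all $q'$ in the set [25]. Use the set $\{q_k\succeq0,\ \operatorname{tr}q_k\le d/\nu\}$. Setting one $q_k'$ to zero gives

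$$\operatorname{tr}q_k\le\operatorname{tr}q_kS_k\le\operatorname{tr}q_k\mathbf H(a_k)\Sigma_{\beta_k}\mathbf H(a_k)^{\mathsf T}<d/\nu,$$

because $A_s\succeq I+\mathbf H(a_k)^{\mathsf T}q_k\mathbf H(a_k)$ for $s<\beta_k$. The trace constraints are thus inactive, so $\Gamma_k\succeq0$ and $\operatorname{tr}q_k\Gamma_k=0$.

Let $\tilde x_t(s)$ be $x_t$ plus independent $\mathcal N(0,\Sigma_{s,t})$ noise. Since $\Gamma_k\succeq0$, the output $\tilde y_k^n$ is a degraded version of $\tilde x^n(\beta_k)$. Put
$$\varphi(s)=\mathsf h\big(\tilde x^n(s)\mid M_k:\beta_k>s\big).$$
The jump of $\varphi$ at $s$ is $\sum_{k:\beta_k=s}I(M_k;\tilde x^n(s)\mid M^{k-1})$, and $s\varphi(s)\to0$ as $s\to0$. So the left side of (9) is at most
$$\varphi(1)-\int_0^1\big(\varphi(s)+s\varphi'(s)\big)ds .$$

The logarithmic Sobolev inequality [26] states that $\mathsf h(Y)+\frac12\operatorname{tr}\Sigma\mathcal J(Y)\ge\frac12\log\det(2\pi e^2\Sigma)$ for every $\Sigma\succ0$, where $\mathcal J$ is the Fisher information matrix. Take $\Sigma$ block diagonal with blocks $(s/\nu)A_{s,t}^{-1}$. By de Bruijn's identity, the trace term is $s\varphi'(s)$, so

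$$\varphi(s)+s\varphi'(s)\ge\frac12\sum_t\log\det\big(2\pi e^2s\,(\nu A_{s,t})^{-1}\big).$$

Also $\varphi(1)\le\frac12\sum_t\log\det\big(2\pi e(Q_t+\Sigma_{1,t})\big)$. Since $\int_0^1\log s\,ds=-1$, each block contributes at most

$$f_\beta+\tfrac12\log\det\big(\nu A_1(Q+\Sigma_1)\big)\le f_\beta+\tfrac12\big(\nu\operatorname{tr}A_1Q+\nu\operatorname{tr}A_1\Sigma_1-N'\big).$$

The relations $\operatorname{tr}q_k\Gamma_k=0$ give $\nu\operatorname{tr}A_1\Sigma_1-N'=-\nu\sum_k\operatorname{tr}q_kS_k$. Finally, $\operatorname{tr}A_1Q-\sum_k\operatorname{tr}q_kS_k=\operatorname{tr}Q-\operatorname{tr}q$. ∎

### B. Gaussianity of the Leakage

The next lemma handles arbitrary quantization errors and arbitrary codewords. Tilting the law of the leakage amounts to shifting a Gaussian observation of the codeword, and the shift is small enough to preserve typical behavior.

**Lemma 5.** *Fix $\ell$ and $L$. Given a $\sigma$-field $\mathcal V$, let $x$, $e$ and $Z\sim\mathcal N(0,I)$ be independent. Suppose that $\|x\|^2\le L$ and that $e$ is centered, has covariance $D$, and satisfies (4). Let $\gamma\ge N/L$ be $\mathcal V$-measurable and put $G=\sqrt\gamma x+Z$. Let $\bar x$ and $\bar Q$ be the mean and covariance of $x$ given $(\mathcal V,G)$. If $\mathbb E\|\bar Q\|_F^2\le L/N$, then, uniformly over all such variables,*

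$$\mathbb E\,\mathcal W^2\Big(\operatorname{Law}\big(\mathbf H(e)(x-\bar x)\mid\mathcal V,G,e\big),\ \mathcal N\big(0,\Phi(D,\bar Q)\big)\Big)=o(1).$$

*Proof.* Consider any sequence of instances with $N\to\infty$, on a common probability space. Fix $\theta\in\mathbb R^d$; constants may depend on $\ell,L,\theta$. Let $u=\mathbf H(e)^{\mathsf T}\theta$. Its covariance $D_u$ given $\mathcal V$ has norm $O(1)$.

For $y\in\mathbb R^{N'}$, let $\mathbb E_y$ and $Q(y)$ denote expectation and covariance under the law proportional to $\exp(y^{\mathsf T}x-\gamma\|x\|^2/2)\,\mathbb P(dx\mid\mathcal V)$. The posterior of $x$ corresponds to $y_0=\sqrt\gamma G$. Define

$$v(y)=\operatorname{tr}D_uQ(y),\qquad Y_1(y)=u^{\mathsf T}Q(y)u-v(y),\qquad Y_2(y)=u^{\mathsf T}\nabla v(y).$$

With $x'=x-\mathbb E_yx$ we have $\nabla v(y)=\mathbb E_y[(x'^{\mathsf T}D_ux')\,x']$, so $\|\nabla v(y)\|=O(\|Q(y)\|^{1/2})$. Since $e$ is independent of $y_0$ given $\mathcal V$, (4) and the hypothesis on $\bar Q$ give
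$$\mathbb E|Y_1(y_0)|=O(N^{-1/2}),\qquad\mathbb E|Y_2(y_0)|=O(N^{-1/4}).$$

The event $\mathcal A=\{\|e\|^2\le5\ell N\}$ has probability $1-o(1)$, by (4) with $X=I$. On $\mathcal A$ both $Y_i$ are $O(N)$. For $s\in[0,1]$, replacing $y_0$ by $y_0+su$ shifts $Z$ by $su/\sqrt\gamma$, which has length $O(1)$ on $\mathcal A$. The likelihood ratio of this shift therefore has a bounded eighth moment. Hölder's inequality yields, uniformly in $s$,

$$\mathbb E\,\mathbf 1_{\mathcal A}|Y_i(y_0+su)|=O\Big(\big(\mathbb E\,\mathbf 1_{\mathcal A}|Y_i(y_0)|^{8/7}\big)^{7/8}\Big)=O\big((N^{1/7-1/4})^{7/8}\big)=o(1).$$

The function $\chi(s)=\log\mathbb E_{y_0}\exp(su^{\mathsf T}(x-\bar x))$ has $\chi(0)=\chi'(0)=0$ and

$$\chi''(s)=v(y_0)+Y_1(y_0+su)+\int_0^sY_2(y_0+s'u)\,ds'.$$

Since $v(y_0)=\theta^{\mathsf T}\Phi(D,\bar Q)\theta$, it follows that $\chi(1)-\frac12\theta^{\mathsf T}\Phi(D,\bar Q)\theta\to0$ in probability.

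Along a subsequence this holds almost surely for all rational $\theta$. The matrices $\Phi(D,\bar Q)$ are bounded, and convergence of moment generating functions on a dense set implies weak convergence with all moments. So $\mathcal W\to0$ almost surely along the subsequence. Finally, $\mathcal W^2\le\operatorname{tr}\mathbf H(e)\bar Q\mathbf H(e)^{\mathsf T}+\operatorname{tr}\Phi(D,\bar Q)$, which is uniformly integrable by the bound on $Y_1(y_0)$. The sequence was arbitrary, so the claim follows. ∎

We also need a variant of the continuity estimate in [18].

**Lemma 6.** *Let $Y,Y'\in(\mathbb R^d)^n$ be square integrable, and let $Z\sim\mathcal N(0,\sigma^2I)$ be independent of the pair. Then*
$$|\mathsf h(Y+Z)-\mathsf h(Y'+Z)|\le\frac{\sqrt d}\sigma\sum_t\big(\mathbb E\|Y_t-Y_t'\|^2\big)^{1/2}.$$

*Proof.* Let $p$ be the density of $Y+Z$. The function $\log p(y)+\|y\|^2/2\sigma^2$ is convex. Hence
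$$\mathsf h(Y'+Z)\le-\mathbb E\log p(Y'+Z)\le\mathsf h(Y+Z)-\mathbb E\,\nabla\log p(Y+Z)^{\mathsf T}(Y'-Y)+\frac{\mathbb E\|Y'-Y\|^2}{2\sigma^2}.$$
The gradient equals $-\mathbb E[Z\mid Y+Z]/\sigma^2$, so each of its blocks has second moment at most $d/\sigma^2$. Apply the bound along a fine subdivision of the segment from $Y$ to $Y'$, which removes the quadratic term. Then exchange $Y$ and $Y'$. ∎

### C. Genie-Aided Converse

**Theorem 1 (Converse for regular reports).** *Assume (2), and let all reports be $\ell$-regular. The codecs may vary with $t$. For all $\beta$ and $\nu>0$, every achievable rate vector satisfies*

$$\sum_k\beta_kr_k\le\frac{\nu P}2+\sup V_\nu(a_t,D_t)+O(N/\ell)+o(N),\tag{10}$$

*where the supremum is over all blocks used and the error terms do not depend on $\nu$.*

*Proof.* **Step 1: the genie.** Let $\Omega$ collect all reports, and let $\gamma$ be independent and uniform on $[N/\ell,2N/\ell]$. With independent standard Gaussian $Z_t$, define

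$$b_t=\mathbf 1\{\|x_t\|^2\le\ell^3\},\qquad G_t=\sqrt\gamma\,x_t+Z_t,\qquad\mathcal G=(\Omega,\gamma,b^n,G^n).$$

Then

$$I(M^U;\mathcal G)\le n(\log2+PN/\ell).\tag{11}$$

Let $m_t$ and $Q_t$ be the mean and covariance of $x_t$ given $\mathcal G$.

Fix a user $k$ and drop its index, except on $M_k$. Let $e_t=h_t-a_t$. Given $\Omega$, all errors are independent of each other, of the messages and of the noises. Split $z_t=z_t'+z_t''+z_t'''$ into independent $\mathcal N(0,I/3)$ parts, and put

$$s_t=\mathbf H(a_t)x_t+z_t',\qquad v_t=\mathbf H(e_t)x_t+z_t'',\qquad\mathcal F_t=(\mathcal G,M_k,e^n,s^n,v^{t-1}).$$

Let $\bar x_t$ and $\bar Q_t$ be the mean and covariance of $x_t$ given $\mathcal F_t$. Below, $\operatorname{avg}$ is the average over $t$.

**Step 2: three estimates.** We claim that

$$\operatorname{avg}\mathbb E\|\bar Q_t\|_F^2\le\frac{\ell P}N,\qquad\operatorname{avg}\mathbb E\|\bar x_t-m_t\|^2=o(1),\qquad\operatorname{avg}\mathbb E\,b_t\|\Phi(D_t,\bar Q_t-Q_t)\|=o(1).\tag{12}$$

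Apart from $\gamma$ itself, only $G^n$ in $\mathcal F_t$ depends on $\gamma$. For fixed $\gamma$, the standard derivative formula for the posterior covariance [15], [16] gives
$$\frac d{d\gamma}\mathbb E\operatorname{tr}\bar Q_t=-\mathbb E\|\operatorname{Cov}(x_t,x^n\mid\mathcal F_t)\|_F^2\le-\mathbb E\|\bar Q_t\|_F^2 .$$
Integrating over $\gamma$ proves the first estimate.

For the second, let $Y=(M_k,e^n,s^n,v^n)$. By the I-MMSE formula [27],
$$\frac d{d\gamma}I(Y;G^n\mid\Omega,b^n)=\frac12\mathbb E\big\|\mathbb E[x^n\mid\mathcal G,Y]-m^n\big\|^2\ge\frac12\sum_t\mathbb E\|\bar x_t-m_t\|^2 .$$
Given the channels and reports, each of $s^n$, $v^n$ and $y^n$ exceeds the entropy of its noise by $O(n\log N)$. This follows from the Gaussian maximum entropy bound and $\log(1+uu')\le\log(1+u)+\log(1+u')$. In particular $r_k=O(\log N)$ by Fano's inequality. Therefore $I(Y;G^n\mid\Omega,b^n)\le I(Y;x^n\mid\Omega,b^n)=O(n\log N)$. Integrating over $\gamma$ bounds the second average by $O(\ell\log N/N)$.

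For the third, each entry of $\Phi(D_t,Q)$ equals $\operatorname{tr}XQ$ for an $\Omega$-measurable $X$ with $\|X\|\le2\ell$. On $\{b_t=1\}$, the form $x_t^{\mathsf T}Xx_t$ differs from the $\mathcal G$-measurable variable $(G_t^{\mathsf T}XG_t-\operatorname{tr}X)/\gamma$ by $o(1)$ in mean square. Its conditional means given $\mathcal F_t$ and given $\mathcal G$ thus differ by $o(1)$ in mean. The remaining term $\bar x_t^{\mathsf T}X\bar x_t-m_t^{\mathsf T}Xm_t$ is controlled by the second estimate.

**Step 3: replacing the leakage.** Define

$$\epsilon_t=\mathcal W\Big(\operatorname{Law}\big(v_t-\mathbf H(e_t)m_t\mid\mathcal F_t\big),\ \mathcal N\big(0,\Phi(D_t,Q_t)+I/3\big)\Big).$$

Apply Lemma 5 with $t$ uniformly random and $x=b_tx_t$. Take $\mathcal V$ to consist of $t$ and all of $\mathcal F_t$ except $G_t$ and $e_t$. The first estimate in (12) is the hypothesis of the lemma. The second controls the change of mean, because $\bar x_t$ does not depend on $e_t$. The third controls the change of covariance. Thus $\operatorname{avg}\mathbb E\,b_t\epsilon_t^2=o(1)$.

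On $\{b_t=0\}$ we have $p_t:=\mathbb E[\|x_t\|^2\mid\mathcal G]>\ell^3$, and $\mathbb E[\epsilon_t^2\mid\mathcal G]\le2\operatorname{tr}\Phi(D_t,Q_t)=O(\ell p_t)$. Since $\sqrt{\ell p_t}\le p_t/\ell$ there,

$$\operatorname{avg}\mathbb E\sqrt{\mathbb E[\epsilon_t^2\mid\mathcal G]}=O(1/\ell)+o(1).\tag{13}$$

For $t=1,\dots,n$, use fresh randomness to couple $v_t-\mathbf H(e_t)m_t$ optimally, given $\mathcal F_t$, to a vector $\xi_t\sim\mathcal N(0,\Phi(D_t,Q_t)+I/3)$. This law depends only on $\mathcal G$. So given $\mathcal G$, the $\xi_t$ are independent of each other and of $(M_k,e^n,s^n)$. Put $\tilde y_t=s_t+\xi_t+z_t'''$. Given $\mathcal G$, the pair $(M_k,\tilde y^n)$ is independent of $e^n$ and has the law in Lemma 4.

Compare $y_t-\mathbf H(e_t)m_t$ with $\tilde y_t$ by Lemma 6, using the noise $z'''$. Do this once given $(\mathcal G,e^n)$ and once given $(\mathcal G,e^n,M_k)$. By (13) and Jensen's inequality,

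$$H(M_k\mid\tilde y^n,\mathcal G)\le H(M_k\mid y^n,e^n,\mathcal G)+n\big(O(1/\ell)+o(1)\big).\tag{14}$$

The other users' errors are independent of these variables given $\Omega$. So by Fano's inequality, the first term on the right is negligible compared with $n$ as $n\to\infty$.

**Step 4: summing over users.** Let $\tilde y_k^n$ now be the outputs in Lemma 4, generated for each value of $\mathcal G$. By the chain rule,

$$n\sum_k\beta_kr_k\le I(M^U;\mathcal G)+\sum_k\beta_kI(M_k;\tilde y_k^n\mid M^{k-1},\mathcal G)+\sum_kH(M_k\mid\tilde y_k^n,\mathcal G).$$

Insert (11), (9) and (14), use $\sum_t\mathbb E\operatorname{tr}Q_t\le nP$, and let $n\to\infty$. ∎

### D. Gaussian-Mixture Equivalence

**Theorem 2 (General fading laws and codecs).** *Assume (2). For every $\varepsilon>0$ there is $N_0=N_0(\varepsilon,d,\alpha,\Lambda,P)$ such that the following holds for $N\ge N_0$ and any codecs. Each report $W_k$ has an extension $\omega_k$ with $H(\omega_k\mid W_k)\le\varepsilon N$, and $\omega_k$ determines a label $J_k$ with at most $N^{\log N}$ values, such that*

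$$\big|C_\beta(\omega)-F_\beta(g,\bar D)\big|\le\varepsilon N\qquad\text{for all }\beta\in[0,1]^U.$$

*Here $\bar D_k=\mathbb E[\operatorname{Cov}(h_k\mid\omega_k)\mid J_k]$, and given $J_k$,*
$$g_k\sim\mathcal N\big(\mathbb E[h_k\mid J_k],\ \operatorname{Cov}(h_k\mid J_k)-\bar D_k\big).$$
*In particular, the original codecs satisfy $C_\beta(W)\le F_\beta(g,\bar D)+\varepsilon N$.*

*Proof.* Take $\omega_k$ from Lemma 1 with $\ell$ large. Proposition 1 and Theorem 1 give $|C_\beta(\omega)-F_\beta(a,D)|=O(N/\ell)+o(N)$. Take $J_k$ from Lemma 2 with $J_0$ constant. By Lemma 3 and (F2), it remains to show that $\operatorname{dist}=o(1)$ between $(a,D)$ and $(g,\bar D)$.

Both $D$ and $\bar D$ have norm at most $2\ell$. By (5), $\operatorname{tr}XD$ and $a^{\mathsf T}Xa$ are within $o(N)$, in mean, of their conditional means given $J$. These conditional means are $\operatorname{tr}X\bar D$ and $\mathbb E[g^{\mathsf T}Xg\mid J]$, because $g$ and $a$ have the same conditional mean $m$ and covariance $\Sigma$.

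The conditional variance of $g^{\mathsf T}Xg$ is at most $4\|\Sigma\|\,\mathbb E[\|a\|^2\mid J]$. So it suffices to prove $\mathbb E\|\Sigma\|=o(N)$. Applying (5) to the last row and column of $\tilde a\tilde a^{\mathsf T}$ gives
$$\mathbb E\sup_{\|u\|=1}\mathbb E\big[|u^{\mathsf T}(a-m)|\;\big|\;J\big]=o(\sqrt N).$$
Hölder's inequality and $\mathbb E\|a-m\|^4=O(N^2)$ then give $\mathbb E\|\Sigma\|\le o(\sqrt N)^{2/3}\,O(N^2)^{1/3}=o(N)$. ∎

**Remark 1 (The extension is necessary):** Let $U=N$, and let each channel be $\sqrt N$ times a uniformly random coordinate vector. With empty reports the receivers are statistically identical, so the sum capacity is $O(\log N)$. A report of $O(\log N)$ nats gives perfect CSI and a sum capacity of order $N$. Short supplements can thus change the capacity at first order, and Theorem 2 describes a codec after this inexpensive information has been included.

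### E. The Optimal Codec for Gaussian Mixtures

For an admissible family, let the powers depend only on the states:

$$\bar V_\nu(D)=\mathbb E\max_q\Big\{\mathbb E\big[f_\beta(q;g,D)\mid c_1,\dots,c_U\big]-\frac\nu2\operatorname{tr}q\Big\}.$$

**Theorem 3 (Capacity optimality of GMTC).** *Assume (3) and $U\le\alpha N$. Uniformly in $\beta$ and the budgets $B_k$,*

$$C_\beta^\star=\inf_{\nu>0}\Big\{\frac{\nu P}2+\sup_{D\ \mathrm{admissible}}\bar V_\nu(D)\Big\}+o(N).\tag{15}$$

*GMTC with DPC and time sharing attains this value to within $o(N)$.*

*Proof.* As in (F2), it suffices to treat $\nu\ge\delta N$ for each fixed $\delta>0$.

**Step 1: $V_\nu(g,D)=\bar V_\nu(D)+o(N)$.** Clearly $V_\nu\ge\bar V_\nu$. Fix the states and a point $q$ of the net in Lemma 3. Then $f_\beta$ is an average of functions $\frac12\log\det(I+Y^{\mathsf T}Y)$, where $Y$ stacks blocks $q_k^{1/2}\mathbf H(g_k)A_1^{-1/2}$. These functions are $O(\sqrt N)$-Lipschitz in $Y$. In turn, $Y$ is $O((\delta N)^{-1/2})$-Lipschitz in the standard Gaussian vectors that generate $g$. By Gaussian concentration, the mean of the maximum over the $e^{O(N)}$ net points exceeds the maximum of the means by $O(\sqrt N)$, with constants depending on $\delta$ and the net. The net can be arbitrarily fine.

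**Step 2: achievability.** This follows from Proposition 2 and concavity of $C_\beta^\star$ in $P$.

**Step 3: converse.** Fix a user and a block, with report $W$ and budget $B$. Give the BS and the receivers an $\ell$-regular extension $\omega$ of $(W,c)$. Take $J$ from Lemma 2 with $J_0=c$. Put
$$Y=\mathbb E[ww^{\mathsf T}\mid J],\qquad\Delta_0=\mathbb E[\operatorname{Cov}(w\mid\omega)\mid J]\preceq Y .$$

With $\phi(x)=x-1-\log x$, we have

$$|x-1|\le2\phi(x)+\sqrt{2\phi(x)}.\tag{16}$$

The maximum entropy bound gives $\frac12\mathbb E\operatorname{tr}\phi(Y)\le I(w;J)\le\log^2N$. Hence $\mathbb E\|Y-I\|_1=o(N)$.

The density of $w$ given $\omega$, relative to $\mathcal N(0,I)$, is at most $1/\mathbb P(\omega\mid c)$. The maximum entropy bound and concavity of $\log\det$ therefore give

$$-\tfrac12\log\det\Delta_0\le\mathbb E\big[-\log\mathbb P(\omega\mid c)\;\big|\;J\big]+\tfrac12\operatorname{tr}(I-Y).$$

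Since $W$ takes at most $e^B$ values, $\mathbb E(-\log\mathbb P(W\mid c)-B)_+\le1$. Also $H(\omega\mid W,c)=O(N/\ell)$. Thus $\mathbb E(-\frac12\log\det\Delta_0-B)_+=O(N/\ell)+o(N)$.

Obtain $\Delta_1$ by truncating the eigenvalues of $\Delta_0$ at 1. This changes the matrix in trace norm, and also its log-determinant, by at most $\|Y-I\|_1$. Let
$$B'=-\tfrac12\log\det\Delta_1,\qquad\Delta=\Delta_1+\eta(I-\Delta_1),$$
where $\eta=1-B/B'$ if $B'>B$ and $\eta=0$ otherwise. By concavity, $\Delta$ satisfies (8). Moreover $\|\Delta-\Delta_1\|_1\le2\eta B'=2(B'-B)_+$. Hence

$$\mathbb E\|\Delta-\Delta_0\|_1=O(N/\ell)+o(N).\tag{17}$$

The profile of $\omega$ has $\mathbb E[D\mid J]=R_c^{1/2}\Delta_0R_c^{1/2}$ and $\mathbb E[aa^{\mathsf T}\mid J]=R_c^{1/2}(Y-\Delta_0)R_c^{1/2}$. By (5) and (17), it is at $\operatorname{dist}=O(1/\ell)+o(1)$ from the Gaussian profile of $R_c^{1/2}\Delta R_c^{1/2}$.

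This last matrix is random given $c$. Draw it in advance, independently for each user and state. Its value of $V_\nu$ is then an average over deterministic admissible families, so it is at most their supremum. Now apply Lemma 3, Step 1 and Theorem 1. Let $N\to\infty$ and then $\ell\to\infty$. ∎

## VI. Closed-Form Evaluation

In this section $N_c=1$, all components are proper complex Gaussian, all $B_k$ equal $B$, and all weights equal 1. Let $\rho=P/T$, and let $C_{\rm sum}=C_\beta^\star/T$ be the sum capacity per channel use. Ranks, eigenvalues and MSE refer to the complex channel. Identifying real and complex vectors, we have $\mathbf H(h)^{\mathsf T}u=u\otimes h$.

### A. One Propagation State

**Corollary 1.** *Let all users have covariance $R\ne0$, with eigenvalues $\lambda_m\le\Lambda$. Choose $\mu$ so that $\sum_m[\log(\lambda_m/\mu)]_+=B$, and put*
$$\Xi(\rho)=\sum_{m=1}^N\log\frac{1+\rho\lambda_m}{1+\rho\min\{\lambda_m,\mu\}} .$$
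*Then $C_{\rm sum}\le\Xi(\rho)+o(N)$. If $U\ge N$, also $C_{\rm sum}\ge\Xi(\rho)-N^2/U-o(N)$, and reverse waterfilling attains this lower bound.*

*Proof.* We use Jensen's operator inequality [28] in the following form. If $\sum_lE_lE_l^{\mathsf T}=I$ and $X_l\succ0$, then

$$\log\det\sum_lE_lX_lE_l^{\mathsf T}\ge\sum_l\operatorname{tr}(E_l^{\mathsf T}E_l\log X_l).\tag{18}$$

Restrict to the range of $R$; compressing $\Delta$ to this range preserves (8). Let $D^*=\min\{R,\mu\}$.

For the upper bound, write the $q_k$ as sums of terms $u_lu_l^{\mathsf T}$. Let $p=\sum_lu_lu_l^{\mathsf H}$, a complex $T\times T$ matrix with $\operatorname{tr}p=\operatorname{tr}q$. Jensen's inequality gives, with real determinants,
$$\mathbb Ef_\beta\le\tfrac12\log\det(I+p\otimes R)-\tfrac12\log\det A_1 .$$
Let $A^*=I+p\otimes D^*$. Apply (18) with $E_0=(A^*)^{-1/2}$, $X_0=I$, and
$$E_l=(A^*)^{-1/2}\big(u_l\otimes(D^*)^{1/2}\big),\qquad X_l=(D^*)^{-1/2}D_{k(l)}(D^*)^{-1/2}.$$
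This gives
$$\log\det A_1-\log\det A^*\ge\sum_l\operatorname{tr}\chi_l(D^*)\log X_l,\qquad\chi_l(x)=x\,u_l^{\mathsf H}(I+xp)^{-1}u_l .$$

Each summand equals $\chi_l(\mu)\operatorname{tr}\log X_l-\operatorname{tr}(\chi_l(\mu)I-\chi_l(D^*))\log X_l$. The first trace is nonnegative by the rate constraint. Since $\chi_l$ is increasing, $\chi_l(\mu)I-\chi_l(D^*)$ is positive semidefinite and supported on the modes with $\lambda_m<\mu$. We also have $\log X_l\preceq\log(R(D^*)^{-1})$, and the right side vanishes on those modes. So each summand is nonnegative.

If $p_j$ are the eigenvalues of $p$, we obtain $\mathbb Ef_\beta\le\sum_j\Xi(p_j)\le T\,\Xi(\operatorname{tr}q/T)$, because $\Xi$ is concave. Theorem 3 now gives the upper bound.

For the lower bound, take $D_k=D^*$ and $q_k=\frac P{dU}I$. With complex determinants and $S=R-D^*$,
$$f_\beta/T=\log\det(I+\rho D^*+\rho S^{1/2}YS^{1/2})-\log\det(I+\rho D^*),$$
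where $Y$ is the sample covariance of $U$ standard complex Gaussian vectors in $\mathbb C^N$. The matrix $\mathbb E\log Y$ is a nonpositive multiple of $I$. So (18) gives $\mathbb Ef_\beta/T\ge\Xi(\rho)+\mathbb E\log\det Y$. By the Bartlett decomposition,
$$\mathbb E\log\det Y=N\int_0^1\log(1-xN/U)\,dx+o(N)\ge-N^2/U-o(N).\qquad∎$$

### B. Several Propagation States

**Corollary 2.** *Fix $K\ge2$, $b>0$ and $\alpha\ge1$. Let $B=bN$ and $U=\lfloor\alpha N\rfloor$, with $N$ divisible by $2K$. Let $\Pi_0,\dots,\Pi_K$ be mutually orthogonal projections, where $\Pi_0$ has rank $N/2$ and the others have rank $N/2K$. Take equiprobable states with $R_c=\Pi_0+\Pi_c$, of rank $r=N(K+1)/2K$.*

*(a) Suppose every codec has MSE at most $re^{-B/r}+o(N)$, the reverse-waterfilling value. Then no transmission scheme exceeds $2B+o(N)$ nats per channel use.*

*(b) With optimized codecs,*
$$C_{\rm sum}\ge\frac N2\log\frac{1+\rho/K}{1+\rho e^{-2Kb}/K}-\frac N{4\alpha}-o(N).$$
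*The first term tends to $KB$ as $\rho\to\infty$.*

*Proof.* (a) Let $\sigma=e^{-B/r}$; constants here may depend on $b$. Step 3 in the proof of Theorem 3 produces an admissible matrix $D'$. Write its nonzero real eigenvalues as $\sigma x_i$, $i\le2r$. Admissibility gives $\sum_i\log x_i\ge0$. The MSE hypothesis and (17) give $\mathbb E\sum_i(x_i-1)\le O(N/\ell)+o(N)$. By (16),
$$\mathbb E\|D'-\sigma R_c\|_1=O(N/\sqrt\ell)+o(N).$$
The converse in Theorem 3 therefore holds with the single family $D_{k,c}=\sigma R_c$. For this family and $Y=\sum_k\Psi(q_k,R_{c_k})$, Jensen's inequality gives
$$\mathbb E[f_\beta\mid c_1,\dots,c_U]\le\tfrac12\log\frac{\det(I+Y)}{\det(I+\sigma Y)}\le NT\log\frac1\sigma\le2TB .$$

(b) Take $D_{k,c}=\Pi_0+e^{-2Kb}\Pi_c$ and $q_k=\frac P{dU}I$. Then $f_\beta$ splits over the ranges of $\Pi_1,\dots,\Pi_K$. Each range has dimension $N/2K$. With probability tending to one, each has $U/K+o(N)$ users and power $\rho/K+o(1)$ per channel use. Apply the lower bound from the proof of Corollary 1 to each range. ∎

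**Remark 2 (Why MSE misleads):** The MSE criterion values all directions of equal variance equally. In Corollary 2, however, an error in the shared subspace is exposed to the signals of all states, while an error in a private subspace is exposed to one state only. The better codec ignores the shared subspace and accepts a much larger MSE.

## VII. Conclusion

For large arrays at fixed power and fixed block size, a CSI codec with a short supplement affects the downlink capacity region only through conditional first and second moments. This holds for every fading law satisfying (2). For the Gaussian mixtures in (3), transform coding is capacity optimal to first order, but its error covariances must be chosen by (15) rather than by minimizing MSE.

Several questions remain open. The proofs do not cover a coherence length or a number of subcarriers that grows with the array, or feedback with unbounded memory. They give no explicit rate for the $o(N)$ terms. The scheme uses ideal vector quantization and DPC, and the model does not charge for pilots or uplink resources.

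## References

[1] B. Park, Y. Park, C. Park, and N. Lee, "Fundamental limits of CSI compression in FDD massive MIMO," arXiv:2603.14325, 2026.

[2] B. Park, C. Park, Y. Park, and N. Lee, "PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources," arXiv:2605.15507, 2026.

[3] W. Wang and D. Gündüz, "Rate-distortion theory of Gaussian mixtures via posterior label sampling," arXiv:2610.15549, 2026.

[4] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[5] P. Viswanath and D. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality," *IEEE Trans. Inf. Theory*, 2003.

[6] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2003.

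[7] N. Jindal, "MIMO broadcast channels with finite-rate feedback," *IEEE Trans. Inf. Theory*, 2006.

[8] S. Wagner, R. Couillet, M. Debbah, and D. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. Inf. Theory*, 2012.

[9] C. S. Vaze and M. K. Varanasi, "A large-system analysis of the imperfect-CSIT Gaussian broadcast channel with a DPC-based transmission strategy," arXiv:1002.1531, 2010.

[10] A. Lapidoth, S. Shamai, and M. Wigger, "On the capacity of fading MIMO broadcast channels with imperfect transmitter side-information," arXiv:cs/0605079, 2006.

[11] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.

[12] B. Hassibi and B. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, 2003.

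[13] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984; V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Dokl. Akad. Nauk SSSR*, 1978.

[14] G. Reeves, "Conditional central limit theorems for Gaussian projections," arXiv:1612.09252.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[16] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[17] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[19] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, 2011.

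[20] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, 2007.

[21] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[22] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[23] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[24] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[25] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, 1966.

[26] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

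[28] F. Hansen and G. K. Pedersen, "Jensen's operator inequality," *Bull. London Math. Soc.*, 2003.
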